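# A Dimension-Free Cube-Root Law for Adversarial Classification under Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the best robust halfspace can be learned under Euclidean attacks when the two classes are translates of an unknown symmetric log-concave law. At fixed conditioning, the minimax excess robust error over noise of total variance $T$ has order $(T/n)^{2/3}$, however large the dimension. One pass of minibatch descent on a ramp loss attains this rate from any starting point, and no learner, linear or not, improves on it. Ramp widths that vary across empirical principal components are optimal for each covariance spectrum up to one logarithm. With $r$ principal directions and $k$ tail directions of variance $\tau^2$, the exact order is $(r/n)^{2/3}+\tau^2(k/n)^{2/3}+\tau^2k/n$. The attack is responsible for these rates. On the same distributions, ordinary linear classification is no faster than $n^{-1/2}$ in the plane and has no dimension-free rate at all.

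**Keywords:** Adversarial classification, log-concave noise, spectral tails, minimax rates, floating bodies

## 1 Introduction

An attack charges a linear classifier for every coordinate it uses, even one of negligible variance. Wang, Wang and Chen [19] turned this observation into a learning bound that depends on the energy of a noise tail instead of its dimension. Their fast rate assumes Gaussian data, an isotropic signal block and an independent uninformative tail. It controls a surrogate loss and does not come with an optimization guarantee. They leave open anisotropic growth, global optimization, informative tails, a minimax lower bound and a guarantee for robust error itself.

We treat these questions together, directly for robust error and without a parametric model. The noise may have any symmetric log-concave law, with dependent coordinates and unknown covariance. If the covariance eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$ in units of the squared attack radius, we show that the minimax excess error lies, up to constants and truncation at one, between

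$$\underline\Psi_n=\frac{\max_j j^{2/3}\lambda_j}{n^{2/3}}+\frac{\sum_j\lambda_j}{n}
\qquad\text{and}\qquad
\overline\Psi_n=\frac{\sum_j j^{-1/3}\lambda_j}{n^{2/3}}+\frac{\sum_j\lambda_j}{n}.\tag{1}$$

These quantities differ by a factor of at most $2+\log n$, and they have the same order for nearly low-rank spectra. A polynomial-time learner attains the upper bound without knowing the spectrum (Theorems 2 and 3). Under a trace constraint alone, the exact order is $(T/n)^{2/3}$, even among nonlinear learners (Theorem 4).

Two facts drive the upper bound. Below risk $1/2$, the attack forces the squared gradient to dominate the excess error, uniformly over directions. The error in estimating that gradient, however, scales with the noise in each direction.

*Related Work.* For Gaussian classes, Dan et al. [3] obtain the minimax rate $d/n$ in dimension $d$, and [19] obtains roughly $(r+\tau^2k)/n$ for excess ramp risk. Without Gaussianity, VC theory gives $\sqrt{d/n}$ [2,6]. Margin bounds such as [20] are dimension-free, but converting them to robust error through a bounded margin density gives $(T/n)^{1/4}$. Neither route is efficient, and distribution-free proper learning is computationally hard [4]. In an agnostic model with isotropic marginals, Zou et al. [21] reach a constant multiple of the optimal robust error by nonconvex training. Ho-Nguyen and Wright [7] prove benign nonconvexity of ramp loss for separable, spherically symmetric data.

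Cube-root rates are classical for maximum score estimation [9]. Mukherjee et al. [16] study them in growing dimension, using score maximization or grid search. Smoothing the score goes back to Horowitz [8], and descent on narrow nonconvex surrogates is used in [5]. The convexity of quantiles on which we rely is the floating-body theorem of Ball and of Meyer and Reisner [15]; see [1,12] for measures and chance constraints. That a curved feasible set can replace strong convexity is an idea of Levitin and Polyak [13].

What is new, to our knowledge, is the dimension-free spectral rate, its attainment by a globally convergent algorithm, and the matching lower bounds.

## 2 Model and Log-Concave Risk

Let $Y$ be a uniform sign and, for $d\ge2$, observe $n\ge4$ independent copies of $(X,Y)$, where

$$X=Y\mu+\xi\in\mathbb R^d.$$

The noise $\xi$ is independent of $Y$, has the same law as $-\xi$, and has a log-concave density on some linear subspace. Its covariance $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and trace $T$; we put $\lambda_j=0$ for $j>d$. The signed example $Z=YX$ has the law of $\mu+\xi$ and is independent of $Y$.

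We measure lengths in units of the attack radius. For a general radius $\varepsilon$, replace $\mu$ by $\mu/\varepsilon$ and $\Sigma$ by $\Sigma/\varepsilon^2$. The robust error of a classifier $h$ is

$$R(h)=\mathbb P\big(h(X+\delta)\ne Y\text{ for some }\|\delta\|\le1\big).$$

Put $F(w)=\mathbb P(\langle w,Z\rangle\le1)$ and $\sigma_w^2=w^\top\Sigma w$. If zero scores count as errors, the halfspace with unit normal $u$ has robust error $R(u)=F(u)$. Write $R^*=\inf_{\|u\|=1}R(u)$ and $\mathcal E=R-R^*$. Fix $\kappa\ge4$.

**Assumption 1.** *$\Sigma\preceq\kappa^2I$ and $\mu\mu^\top\preceq\kappa^2\Sigma$.*

**Assumption 2.** *$1/\kappa\le R^*\le1/2-1/\kappa$.*

Let $\mathcal P_\kappa$ be the set of laws, in all dimensions, that satisfy both assumptions. The covariance may be singular. The model of [19] belongs to $\mathcal P_\kappa$ for a $\kappa$ that depends on its structural parameters but not on its dimensions.

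Constants $c_0,C_0$ are absolute. Constants $c,C$ depend only on $\kappa$, and $C$ and $1/c$ are bounded by a fixed power of $\kappa$. All may change from line to line. We use three known facts.

**(F1)** A log-concave variable that is symmetric about its mean, with variance $\sigma^2>0$, density $p$ and distribution function $H$, satisfies
$$\frac{\min\{H,1-H\}}{\sqrt3\,\sigma}\le p\le\frac1\sigma .$$
The upper bound is in [14]. The lower bound follows from concavity of $\log H$ and $\max p\ge1/(\sqrt{12}\,\sigma)$.

**(F2)** A centered log-concave density on $\mathbb R^2$ with identity covariance satisfies $f(z)\le C_0e^{-c_0\|z\|}$ [10,14]. In particular, $\mathbb E\langle v,Z\rangle^4\le C_0(\mathbb E\langle v,Z\rangle^2)^2$.

**(F3)** For symmetric log-concave $\xi$ and $0<\alpha<1/2$, the $(1-\alpha)$-quantile $Q_\alpha(w)$ of $\langle w,\xi\rangle$ is a convex function of $w$ [1,12,15].

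By symmetry and Assumption 1, the unit vectors with $R(u)\le1/2$ form the cap
$$\mathcal U=\{u:\|u\|=1,\ \langle u,\mu\rangle\ge1\},$$
and $1/\kappa\le\sigma_u\le\kappa$ on $\mathcal U$. In particular $T\ge\kappa^{-2}$. The risk is continuous on this compact cap, so a minimizer $u^*$ exists. For $u\in\mathcal U$, the density $p_u$ of $\langle u,Z\rangle$ satisfies

$$p_u\le\kappa,\qquad p_u(t)\ge\frac1{\sqrt3\,\kappa^2}\quad\text{whenever}\quad\frac1\kappa\le\mathbb P(\langle u,Z\rangle\le t)\le\frac12.\tag{2}$$

The noise density may be discontinuous. The next two lemmas show that the risk is nevertheless smooth on $\mathcal U$.

**Lemma 1 (Planar Sections).** *Let $f$ be a smooth, positive, even, log-concave density of a pair $(A,B)$ with identity covariance. If $0<\alpha\le\mathbb P(A\le a)\le1-\alpha$, then*
$$\int(1+b^2)\,|\partial_af(a,b)|\,db\le C_0\,\alpha^{-1}\log(2/\alpha).$$

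*Proof.* Put $a_\pm=a\pm\alpha/2$. By (F1), $\mathbb P(A\le a_\pm)\in[\alpha/2,1-\alpha/2]$, so $\int f(a_\pm,b)\,db\ge\alpha/(2\sqrt3)$. Take $\ell=C_0\log(2/\alpha)$ with $C_0$ large. By (F2), at least half of each integral comes from $|b|\le\ell$. Hence there are points $|b_\pm|\le\ell$ with $f(a_\pm,b_\pm)\ge e^{-\ell}$.

The function $W=-\log f$ is convex and at least $-\ell$. For every $b$,
$$\ell\ge W(a_\pm,b_\pm)\ge-\ell\pm\tfrac\alpha2\,\partial_aW(a,b)+(b_\pm-b)\,\partial_bW(a,b).$$
Using both signs and multiplying by $f(a,b)$ gives
$$\tfrac\alpha2|\partial_af|\le2\ell f+(\ell+|b|)\,|\partial_bf|.$$
The function $f(a,\cdot)$ is unimodal, so (F2) gives $\int_{|b|\ge s}|\partial_bf|\,db\le C_0e^{-c_0s}$ for $s\ge0$. Therefore $\int(1+|b|)^3(f+|\partial_bf|)\,db\le C_0$. Integrate the last display against $1+b^2$. $\square$

For $0<\gamma\le1$, define
$$I_\gamma(u,z)=\mathbf 1\{|\langle u,z\rangle-1|\le\gamma\},\qquad m_\gamma(u)=\frac{\mathbb E[Z\,I_\gamma(u,Z)]}{2\gamma}.$$
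Thus $-m_\gamma$ is the gradient of the expected ramp loss that falls from one to zero as the score crosses $[1-\gamma,1+\gamma]$.

**Lemma 2 (Smoothness, Bias and Variance).** *For a law in $\mathcal P_\kappa$, the function $F$ is continuously differentiable near each $u\in\mathcal U$. With $m=-\nabla F$, for all $v\in\mathbb R^d$ and $0<\gamma\le1$,*

$$\mathbb E[\langle v,Z\rangle^2I_\gamma(u,Z)]\le C\gamma\sigma_v^2,\tag{3}$$
$$|\langle m_\gamma(u)-m(u),v\rangle|\le C\gamma\sigma_v,\tag{4}$$
$$F(u+v)\le F(u)-\langle m(u),v\rangle+C\|v\|^2,\qquad\|m(u)\|\le C.\tag{5}$$

*Proof.* Given $w$ with $\sigma_w>0$, put $A=\langle w,\xi\rangle/\sigma_w$. By Gram–Schmidt,
$$\langle v,Z\rangle=v_0+v_1A+v_2B,\qquad v_0^2+v_1^2+v_2^2=\mathbb E\langle v,Z\rangle^2\le C\sigma_v^2,$$
where $(A,B)$ has an even log-concave density $f$ with identity covariance. If $v_2=0$, we take $B$ to be an independent standard normal. For $w=u$, the indicator $I_\gamma$ confines $A$ to an interval of length at most $2\kappa\gamma$, so (F2) proves (3).

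Next replace $Z$ by $Z_s=Z+sG$, with $G$ standard normal, and let $F_s$ be the corresponding function. Assumption 1's bound on $\mu\mu^\top$ persists. If $\|w-u\|\le\rho\le1$, Chebyshev's inequality and (2) give, for every $t>0$,
$$|F_s(w)-F(u)|\le2\kappa t+C(\rho^2+s^2)/t^2.$$
Choose $t=1/(8\kappa^2)$ and then $\rho=\rho(\kappa)$ small. For $s\le\rho$, on the ball $\|w-u\|\le\rho$ we have $\sigma_w\ge1/(2\kappa)$ and $F_s(w)\in[1/(2\kappa),1-1/(2\kappa)]$.

The smoothed densities are positive and log-concave, and their derivatives decay exponentially. For $v$ not parallel to $w$, let $\pi$ be the joint density of $(\langle w,Z_s\rangle,\langle v,Z_s\rangle)$. Differentiating under the integral, with all quantities computed for $Z_s$, gives
$$v^\top\nabla^2F_s(w)v=\frac d{dt}\Big|_{t=1}\int y^2\pi(t,y)\,dy=\frac1{\sigma_w^2}\,\frac d{da}\int(v_0+v_1a+v_2b)^2f(a,b)\,db$$
at $a=(1-\langle w,\mu\rangle)/\sigma_w$. Chebyshev's inequality gives $a^2\le2\kappa$. Lemma 1 and (F2) therefore bound the absolute value by $Cv^\top(\Sigma+s^2I)v$. This extends to all $v$ by continuity.

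As $s\to0$, $F_s\to F$ pointwise on the ball. The values and Hessians are uniformly bounded, so the gradients converge uniformly by the Arzelà–Ascoli theorem. After polarization, we obtain
$$|\langle m(w)-m(u),v\rangle|\le C\sigma_{w-u}\,\sigma_v\qquad(\|w-u\|\le\rho).\tag{6}$$

The expected ramp loss at $w$ equals $(2\gamma)^{-1}\int_{1-\gamma}^{1+\gamma}F(w/t)\,dt$. For $\gamma\le\rho/4$, differentiation gives
$$m_\gamma(u)=\frac1{2\gamma}\int_{1-\gamma}^{1+\gamma}\frac{m(u/t)}t\,dt.\tag{7}$$
By (2), (3) and Cauchy–Schwarz, $|\langle m_\gamma(u),v\rangle|\le C\sigma_v$ for every $\gamma\le1$. Letting $\gamma\to0$ gives the same bound for $m(u)$. These two bounds prove (4) for $\gamma>\rho/4$; together with (6) and (7) they prove it for smaller $\gamma$. Finally, (5) follows from (6) when $\|v\|\le\rho$, and from $F\le1$ and $\|m(u)\|\le C$ otherwise. $\square$

## 3 Global Growth and Gradient Dominance

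Differentiating $F(tu)$ at $t=1$ gives $\langle m(u),u\rangle=p_u(1)$. The negative gradient of $R$ along the sphere is therefore
$$g(u)=(I-uu^\top)m(u)=m(u)-p_u(1)\,u.$$

**Theorem 1 (Geometry of Robust Error).** *For a law in $\mathcal P_\kappa$, the minimizer $u^*$ is unique, and every unit vector $u$ satisfies*
$$\frac{\|u-u^*\|^2}{7\kappa^2}\le\mathcal E(u)\le C\|u-u^*\|^2.\tag{8}$$
*If $R(u)<1/2$, then*
$$\|g(u)\|^2\ge\frac{2}{3\kappa^5}\,\mathcal E(u).\tag{9}$$
*There is $L=L(\kappa)\ge1$ such that, for $u\in\mathcal U$ and $v\perp u$,*
$$R\Big(\frac{u+v}{\|u+v\|}\Big)\le R(u)-\langle g(u),v\rangle+\frac L2\|v\|^2.\tag{10}$$

*Proof.* Suppose $\alpha=R(u)<1/2$. When $\sigma_w>0$, the inequality $F(w)\le\alpha$ is equivalent to $\langle w,\mu\rangle-Q_\alpha(w)\ge1$. This condition is convex by (F3). If it holds at $w$, then $F\le\alpha$ on the part of the segment $[u,w]$ near $u$. Hence
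$$\sigma_w>0,\quad F(w)\le F(u)\quad\Longrightarrow\quad\langle m(u),w-u\rangle\ge0.\tag{11}$$

Put $s=\mathcal E(u)/\kappa$ and $w=u^*/(1+s)$. By (2), $F(w)\le R^*+\kappa s=F(u)$. Thus (11) gives $\|m(u)\|\ge\langle m(u),u^*\rangle\ge(1+s)p_u(1)$, and
$$\|g(u)\|^2=\|m(u)\|^2-p_u(1)^2\ge2s\,p_u(1)^2.$$
With (2), this proves (9).

At a minimizer $g(u^*)=0$, so $m(u^*)=p_{u^*}(1)u^*$. Inequality (5) at $u^*$ now gives the upper bound in (8), because $\langle u^*,u^*-u\rangle=\|u-u^*\|^2/2$.

For the lower bound, let $u\in\mathcal U$ and $t_0=\max\{0,\langle u,u^*\rangle\}$. If $t_0<t\le1$, then $\langle m(u^*),u/t-u^*\rangle<0$. Applying (11) at $u^*$ gives
$$\mathbb P(\langle u,Z\rangle\le t)=F(u/t)>R^*.$$
The density bound (2) therefore holds throughout $(t_0,1]$, and
$$\mathcal E(u)\ge\int_{t_0}^1p_u(t)\,dt\ge\frac{1-t_0}{\sqrt3\,\kappa^2}\ge\frac{\|u-u^*\|^2}{4\sqrt3\,\kappa^2}.$$
Outside $\mathcal U$, use $\mathcal E(u)\ge1/\kappa$ and $\|u-u^*\|\le2$. This proves (8) and uniqueness.

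Finally, $u'=(u+v)/\|u+v\|$ satisfies $\|u'-u\|\le\|v\|$ and $\|u'-u-v\|\le\|v\|^2/2$. Substituting into (5) proves (10). $\square$

Tail-weight control is a special case of (8). If $u^*$ lies in a subspace, the squared weight of $u$ outside that subspace is at most $7\kappa^2\mathcal E(u)$. Neither independence nor isotropy is needed.

## 4 Ramp Descent and a Spectral Learning Bound

Fix mutually orthogonal projections $\Pi_q$ that sum to the identity, and widths $\gamma_q\in(0,1]$. From a batch $Z_1,\dots,Z_N$, estimate $m(u)$ by
$$\hat m(u)=\sum_q\frac1{2\gamma_qN}\sum_{i=1}^N I_{\gamma_q}(u,Z_i)\,\Pi_qZ_i.$$
Define
$$\mathsf B=\sum_q\gamma_q^2\,\|\Pi_q\Sigma\Pi_q\|_{\rm op},\qquad\mathsf V=\sum_q\frac{\operatorname{tr}(\Pi_q\Sigma)}{\gamma_q}\ \ge T.$$
Apply (4) to unit vectors in the range of each $\Pi_q$, and sum (3) over an orthonormal basis of that range. This gives
$$\mathbb E\|\hat m(u)-m(u)\|^2\le C(\mathsf B+\mathsf V/N)\qquad(u\in\mathcal U).\tag{12}$$

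*The Algorithm.* Put $\Delta=1/(56\kappa^3)$ and $J=\lfloor\sqrt n/2\rfloor$, and start at any unit vector $u$. For $l=J,J-1,\dots,1$, take a fresh batch of size $N_l=\lfloor n/(4l^2)\rfloor$ and update as follows.

1. If the robust error of $u$ on the batch exceeds $1/2-2\Delta$, replace $u$ by $\hat\mu/\|\hat\mu\|$, where $\hat\mu$ is the batch mean of $Z$. Keep $u$ if $\hat\mu=0$.
2. Otherwise put $\hat g=(I-uu^\top)\hat m(u)$, and replace $u$ by the normalization of $u+\hat g/L$.

Return the last iterate $\hat u$. The batches use at most $n/2$ examples in total.

**Proposition 1 (Global Convergence).** *For every law in $\mathcal P_\kappa$ and every starting point, $\mathbb E\,\mathcal E(\hat u)\le C(\mathsf B+\mathsf V/n)$.*

*Proof.* Condition on the current iterate $u$, and let $u_+$ be the next one. Call a batch of size $N$ good if it estimates $R(u)$ within $\Delta$ and $\|\hat\mu-\mu\|\le1/(4\kappa^2)$. By Chebyshev's inequality, it fails to be good with probability at most $C(1+T)/N\le C\mathsf V/N$.

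Suppose a good batch triggers rule 1. Then $R(u)>1/2-3\Delta$. Assumption 2 and (2) give
$$1/\kappa\le1/2-R^*\le\kappa(\langle u^*,\mu\rangle-1),$$
so $\|\mu\|\ge1+\kappa^{-2}$. Consequently
$$\langle u_+,\mu\rangle\ge\|\mu\|-2\|\hat\mu-\mu\|\ge1+\kappa^{-2}/2.$$
If $R(u_+)\ge1/4$, then (F1) gives $p_{u_+}\ge1/(4\sqrt3\,\kappa)$ between $1$ and $\langle u_+,\mu\rangle$. Whether or not $R(u_+)\ge1/4$, it follows that $R(u_+)\le1/2-4\Delta$. Thus $\mathcal E(u_+)\le\mathcal E(u)-\Delta\le(1-\Delta)\mathcal E(u)$.

Suppose a good batch triggers rule 2. Then $R(u)\le1/2-\Delta$, and (10) followed by (9) gives
$$\mathcal E(u_+)\le\mathcal E(u)-\frac{\|g(u)\|^2}{2L}+\frac{\|\hat g-g(u)\|^2}{2L}\le(1-c)\mathcal E(u)+\|\hat m(u)-m(u)\|^2.$$

On any other batch, $\mathcal E(u_+)\le1$. Combining the three cases with (12), every unit vector $u$ satisfies
$$\mathbb E[\mathcal E(u_+)\mid u]\le(1-c)\mathcal E(u)+C(\mathsf B+\mathsf V/N).$$
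Since $N_l\ge n/(8l^2)$, iteration yields
$$\mathbb E\,\mathcal E(\hat u)\le(1-c)^J+C\sum_{l\ge1}(1-c)^{l-1}\big(\mathsf B+l^2\mathsf V/n\big).$$
The series is at most $C(\mathsf B+\mathsf V/n)$, and $(1-c)^J\le2/(cJ)^2\le C\mathsf V/n$. $\square$

**Corollary 1 (A Single Ramp).** *Suppose $T\le\bar T\le n$. With one projection $\Pi=I$ and $\gamma=(\bar T/n)^{1/3}$, the algorithm uses $O(nd)$ arithmetic operations and satisfies $\mathbb E\,\mathcal E(\hat u)\le C(\bar T/n)^{2/3}$.*

*Proof.* Here $\mathsf B\le\kappa^2\gamma^2$ and $\mathsf V\le\bar T/\gamma$. $\square$

*Spectral Widths.* By (4), directions of low variance tolerate wider ramps. Use $N_0=\lfloor n/2\rfloor$ examples outside the batches to form $\hat\Gamma=N_0^{-1}\sum_iZ_iZ_i^\top$, with eigenvalues $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ and orthonormal eigenvectors $\hat e_j$. Let $q$ range over the powers of two in $[1,n]$, and set
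$$\Pi_q=\sum_{q\le j<2q}\hat e_j\hat e_j^\top,\qquad\gamma_q=(q/n)^{1/3}.\tag{13}$$
The last block also receives all remaining eigenvectors, and empty blocks are dropped. The resulting learner needs only $\kappa$.

**Theorem 2 (Spectral Upper Bound).** *With the choice (13), every law in $\mathcal P_\kappa$ satisfies $\mathbb E\,\mathcal E(\hat u)\le C\,\overline\Psi_n$.*

*Proof.* Apply Proposition 1 conditionally on $\hat\Gamma$. It remains to bound $\mathsf V/n$ and $\mathbb E\mathsf B$.

Let $\omega_j$ be the reciprocal width assigned to $\hat e_j$. These weights are nonincreasing, and $\omega_j\le2\max\{1,(n/j)^{1/3}\}$. Ky Fan's inequality and summation by parts give
$$\mathsf V=\sum_j\omega_j\,\hat e_j^\top\Sigma\hat e_j\le\sum_j\omega_j\lambda_j\le2n\overline\Psi_n.$$

For the bias, put $\Gamma=\mathbb EZZ^\top$, so that $\Sigma\preceq\Gamma\preceq C\Sigma$. We first show, by the small-ball method of [11], that with probability at least $1-e^{-c_0n}$,
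$$\Gamma\preceq4\hat\Gamma+C(T/n)I.\tag{14}$$
By (F2), there is an absolute $M$ such that $\phi(x)=\min\{x^2,M^2\}$ satisfies $\mathbb E\phi(\langle v,Z\rangle)\ge3/4$ whenever $v^\top\Gamma v=1$. Consider those $v$ that also satisfy $\|v\|^2\le N_0/(256M^2\operatorname{tr}\Gamma)$. Since $\phi$ is $2M$-Lipschitz, symmetrization and contraction bound the expected supremum of the population mean minus the sample mean by
$$4M\sup\|v\|\sqrt{\operatorname{tr}\Gamma/N_0}\le1/4.$$
By bounded differences, this supremum is at most $1/2$ with the stated probability. Then $v^\top\hat\Gamma v\ge1/4$ for all such $v$. Every other $v$ with $v^\top\Gamma v=1$ has $C(T/n)\|v\|^2\ge1$. This proves (14).

On this event, $\|\Pi_q\Sigma\Pi_q\|_{\rm op}\le4\hat\lambda_q+CT/n$. Off it, $\mathsf B\le C$, because $\sum_q\gamma_q^2\le C_0$. Hence
$$\mathbb E\mathsf B\le4\sum_q(q/n)^{2/3}\,\mathbb E\hat\lambda_q+CT/n.\tag{15}$$

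Let $\Pi'$ project out the leading $\lfloor q/2\rfloor$ eigenvectors of $\Sigma$. Interlacing gives $\hat\lambda_q\le\sqrt{2/q}\,\|\Pi'\hat\Gamma\Pi'\|_F$. By (F2) and Minkowski's inequality, $\mathbb E\|Z\|^4\le CT^2$, so
$$\mathbb E\|\Pi'\hat\Gamma\Pi'\|_F^2\le\|\Pi'\Gamma\Pi'\|_F^2+\frac{\mathbb E\|Z\|^4}{N_0}\le C\sum_{j>q/2}\lambda_j^2+\frac{CT^2}n.$$
With $\ell$ ranging over all powers of two, monotonicity of the eigenvalues gives
$$\mathbb E\hat\lambda_q\le Cq^{-1/2}\Big(\sum_{\ell\ge q/2}\sqrt\ell\,\lambda_\ell+\frac T{\sqrt n}\Big).$$
Insert this into (15) and sum the geometric series in $q^{1/6}$:
$$\mathbb E\mathsf B\le Cn^{-2/3}\sum_\ell\ell^{2/3}\lambda_\ell+CT/n.$$
Since $\ell^{2/3}\lambda_\ell\le2\sum_{\ell/2<j\le\ell}j^{-1/3}\lambda_j$, the right side is at most $C\overline\Psi_n$. $\square$

## 5 Minimax Lower Bounds

We use Assouad's argument [18] in the following form. Let laws be indexed by sign vectors $\omega$, with Kullback–Leibler divergence at most $1/(2n)$ between laws that differ in one sign. Suppose the targets $u_\omega$ satisfy $\omega_ju_{\omega,j}\ge\beta_j\ge0$. Then every estimator satisfies
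$$\max_\omega\mathbb E_\omega\|\hat u-u_\omega\|^2\ge\tfrac14\sum_j\beta_j^2.\tag{16}$$
Indeed, Pinsker's inequality bounds the total variation between neighboring sample laws by $1/2$. Each sign is therefore guessed incorrectly with average probability at least $1/4$.

The cube-root term comes from hiding a direction in a thin band at the margin. Fix $1\le k\le n$ and $\gamma=\frac12(k/n)^{1/3}$. Let $p\propto e^{-W}$ on $\mathbb R$, where
$$W(t)=t^2+\sqrt{\gamma^2+(t+1)^2}+\sqrt{\gamma^2+(t-1)^2}.$$
Fix a smooth even $\chi:\mathbb R\to[0,1]$ supported on $[-1,1]$ with $\chi(0)=1$, and put
$$\chi_\gamma(t)=\chi\Big(\frac{t+1}\gamma\Big)-\chi\Big(\frac{t-1}\gamma\Big).$$
Let $\varphi$ be the standard normal density on $\mathbb R^k$. For $v\in\{\pm k^{-1/2}\}^k$, define
$$f_0(t,x)=p(t)\varphi(x),\qquad f_v=f_0\cdot\big(1+\eta\gamma\,\chi_\gamma(t)\sin\langle v,x\rangle\big).\tag{17}$$
Let $P_v$ be the model in which $Z=(2+t,\tau x)$ and $(t,x)$ has density $f_v$.

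**Lemma 3 (A Hidden Direction).** *There are absolute constants $\eta_0,\kappa_0$ with the following property. Let $0<\eta\le\eta_0$, $\kappa\ge\kappa_0$ and $0<2\tau^2\le\kappa^2$. Then $P_v\in\mathcal P_\kappa$, its covariance is at most $\operatorname{diag}(1,2\tau^2I_k)$, and*
$$\mathrm{KL}(f_v\|f_{v'})\le C_0\eta^2\gamma^3\|v-v'\|^2,\qquad\mathrm{KL}(f_v\|f_0)\le C_0\eta^2\gamma^3,\tag{18}$$
$$\mathcal E(e_1)\ge c\,\eta^2\tau^2\gamma^2.\tag{19}$$

*Proof.* Both $\chi_\gamma$ and the sine are odd. Thus $f_v$ is an even probability density with $t$-marginal $p$, and $f_0/2\le f_v\le2f_0$.

In a direction $(t',x')$, the second derivative of $\log(f_v/f_0)$ is at most $C_0\eta(t'^2/\gamma+\|x'\|^2)$. It vanishes outside the bands $|t\pm1|\le\gamma$. Inside them, the second derivative of $-\log f_0$ is at least $t'^2/(3\gamma)+\|x'\|^2$. Hence $f_v$ is log-concave for small $\eta_0$.

Since $t^2\le W(t)\le t^2+2|t|+3$, we have $p\le C_0$ everywhere and $p\ge c_0$ on $[-3,3]$. Also $tW'(t)\ge2t^2$ and $\int tW'p=1$, so $c_0\le\int t^2p\le1/2$. Comparison with $f_0$ gives
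$$c_0e_1e_1^\top\preceq\Sigma\preceq\operatorname{diag}(1,2\tau^2I_k),$$
which verifies Assumption 1 with $\mu=2e_1$. Symmetry and Chebyshev's inequality give $R(e_1)\le1/4$. Every unit vector $(u_1,u')$ errs when $|2+t|\le1/2$ and $\langle u',x\rangle\le0$, an event of probability at least $c_0$. This verifies Assumption 2.

For (18), bound each divergence by the $\chi^2$-divergence, and use $\int\chi_\gamma^2p\le C_0\gamma$ and the Lipschitz property of the sine.

The density is continuous, so letting the width tend to zero in (4) identifies $m(e_1)$ with the first moment of the section $t=-1$. Since $\int x\sin\langle v,x\rangle\,\varphi(x)\,dx=e^{-1/2}v$,
$$g(e_1)=e^{-1/2}p(-1)\,\eta\gamma\tau\,(0,v).$$
Taking the step $g(e_1)/L$ in (10) gives $\mathcal E(e_1)\ge\|g(e_1)\|^2/(2L)$, which proves (19). $\square$

For a nonincreasing sequence $\lambda=(\lambda_1,\dots,\lambda_d)$, let $\mathcal P_\kappa(\lambda)$ contain the $d$-dimensional laws in $\mathcal P_\kappa$ whose $j$th covariance eigenvalue is at most $\lambda_j$ for each $j$. In the next theorem, $T$ and the quantities (1) are computed from $\lambda$.

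**Theorem 3 (Minimax Rate for Each Spectrum).** *Let $\kappa\ge\kappa_0$, with $\kappa_0$ a sufficiently large absolute constant, and let $1\le\lambda_2\le\lambda_1\le\kappa^2$. With the infimum over all learners that return a halfspace,*
$$c\min\{1,\underline\Psi_n\}\le\inf_{\hat u}\sup_{\mathcal P_\kappa(\lambda)}\mathbb E\,\mathcal E(\hat u)\le C\min\{1,\overline\Psi_n\},\qquad\overline\Psi_n\le(2+\log n)\,\underline\Psi_n.$$

*Proof.* The upper bound is Theorem 2. Splitting the sum in (1) at $j=n$ gives the last inequality. We prove the two terms of the lower bound separately.

*The Cube-Root Term.* Let $1\le k\le n$ with $\lambda_{k+1}>0$. Use (17) with $\tau^2=\lambda_{k+1}/2$, padded by zero coordinates. These laws belong to $\mathcal P_\kappa(\lambda)$.

An orthogonal change of $x$ acts on (17) only through $v$. By uniqueness, the minimizer is therefore $u_v^*=(\alpha,\beta v)$, with $\alpha,\beta$ independent of $v$. Moreover $\alpha>0$, because $u_v^*\in\mathcal U$. From (19) and (8),
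$$c\,\eta^2\tau^2\gamma^2\le\|e_1-u_v^*\|^2=2(1-\alpha)\le2\beta^2.$$
Neighboring indices have $\|v-v'\|^2=4/k$. For a small absolute $\eta$, their divergence is at most $1/(2n)$ by (18). Apply (16) with $\beta_j=|\beta|/\sqrt k$, reversing all signs if $\beta<0$, and then apply (8). The minimax risk is at least
$$c\,\lambda_{k+1}(k/n)^{2/3}.$$
This covers the indices $2\le j\le n+1$ in (1). The index $j=1$ follows from $\lambda_1\le\kappa^2\lambda_2$. For $j>n$, we have $(j/n)^{2/3}\lambda_j\le T/n$.

*The Trace Term.* Put $D=\frac12\operatorname{diag}(0,\lambda_2,\dots,\lambda_d)$. Let $\theta_1=0$ and $\theta_j=\frac16\omega_j\sqrt{\lambda_j/(n+T)}$ for $j\ge2$. With independent $t\sim N(0,1/4)$ and $G\sim N(0,I)$, set
$$Z=(2+t)(e_1+\theta)+D^{1/2}G.$$
Then $\|\theta\|\le1$, $\mu=2(e_1+\theta)$ and $\Sigma=\mu\mu^\top/16+D$. The top eigenvalue is at most $1/2+\lambda_2/2\le\lambda_1$, and interlacing bounds the others. We have $R(e_1)=\Phi(-2)$, where $\Phi$ is the normal distribution function. Every unit $u$ errs when $|2+t|\le1/2$ and $\langle u,D^{1/2}G\rangle\le0$. Hence these laws belong to $\mathcal P_\kappa(\lambda)$.

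Conditioning on the first coordinate shows that changing one sign costs divergence at most $17/(36(n+T))\le1/(2n)$.

For Gaussian $Z$, the equation $g(u^*)=0$ reads
$$u^*=\mathbb E[Z\mid\langle u^*,Z\rangle=1]=\mu-b\,\Sigma u^*,\qquad b=\frac{\langle u^*,\mu\rangle-1}{\sigma_{u^*}^2}.$$
Here $0<b\le4$, because $\sigma_{u^*}^2\ge\langle u^*,\mu\rangle^2/16$. Thus $(I+bD)u^*$ is a multiple of $e_1+\theta$, and
$$u_j^*=\frac{u_1^*\,\theta_j}{1+b\lambda_j/2}\qquad(j\ge2).$$
The conditions $\|u^*\|=1$ and $\langle u^*,\mu\rangle>0$ force $u_1^*\ge1/\sqrt2$, so $\omega_ju_j^*\ge c|\theta_j|$. By (16) and (8), the minimax risk is at least
$$c\,\frac{T-\lambda_1}{n+T}\ge c\min\{1,T/n\}.\qquad\square$$

A nonlinear classifier can have robust error below $R^*$, so the preceding reduction does not apply to it. Under a trace constraint, this freedom does not change the rate.

**Theorem 4 (Cube-Root Law).** *Let $\kappa\ge\kappa_0$ and $2\le\bar T\le n$. With the infimum over learners that return arbitrary measurable classifiers,*
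$$c\,(\bar T/n)^{2/3}\le\inf_{\hat h}\ \sup_{P\in\mathcal P_\kappa:\ \operatorname{tr}\Sigma\le\bar T}\mathbb E\big[R(\hat h)-R^*\big]\le C\,(\bar T/n)^{2/3}.$$

*Proof.* Corollary 1 gives the upper bound. For the lower bound, use (17) with $k=\lfloor\bar T\rfloor-1$ and $\tau^2=1/2$, and draw $v$ uniformly. These laws lie in $\mathcal P_{\kappa_0}$, so the constant in (19) is absolute. The value $R(e_1)$ does not depend on $v$.

Given the sample $S$, let $\zeta(x)=\mathbb E[\sin\langle v,x\rangle\mid S]$. The posterior mean density is $\bar f=f_0(1+\eta\gamma\chi_\gamma\zeta)$. Consider the fixed attack $\delta=-Ye_1$. In the coordinates $(s,x)$, the attacked classes have posterior mean densities $\bar f(s-1,x)$ and $\bar f(-s-1,-x)$. Any classifier therefore satisfies
$$\mathbb E[R(\hat h)\mid S]\ge\int_{s>0}\min\{\bar f(s-1,x),\bar f(-s-1,-x)\}\,ds\,dx=R(e_1)-\int_{s>0}H_+\,ds\,dx,$$
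where $H(s,x)=\bar f(-s-1,-x)-\bar f(s-1,x)$.

Since $W(t)-t^2$ is even and convex, $p(-s-1)\le e^{-4s}p(s-1)$ for $s>0$. If $s>\gamma$, the first density in $H$ is unperturbed. The second is perturbed only when $s\ge3/2$, and then by a factor of at least $1/2$. Thus $H\le0$ for $s>\gamma$. If $0<s\le\gamma$, the inequality $1-e^{-4s}\ge s$ gives
$$H\le p(s-1)\varphi(x)\big(2\eta\gamma|\zeta(x)|-s\big).$$
Integrating the positive part,
$$\mathbb E[R(\hat h)\mid S]\ge R(e_1)-C_0\eta^2\gamma^2\int\zeta^2\varphi.\tag{20}$$

Let $v'$ be a posterior draw, conditionally independent of $v$ given $S$. The Gaussian characteristic function gives
$$\mathbb E\int\zeta^2\varphi=e^{-1}\,\mathbb E\sinh\langle v,v'\rangle.$$
By data processing and (18), the mutual information satisfies
$$I(v;v')\le I(v;S)\le C_0n\eta^2\gamma^3\le C_0\eta^2k.$$
For independent uniform $v,v'$, the variable $\sinh\langle v,v'\rangle$ is symmetric and at most $2|\langle v,v'\rangle|$ in absolute value. Its moment generating function at $y$ is thus at most $e^{2y^2/k}$. For the actual pair, the Donsker–Varadhan inequality gives
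$$\mathbb E\sinh\langle v,v'\rangle\le\inf_{y>0}\Big(\frac{I(v;v')}y+\frac{2y}k\Big)\le C_0\eta.$$

By (19) and (20), the average excess error is at least $(c_0\eta^2-C_0\eta^3)\gamma^2$. Choose a small absolute $\eta$ and use $k\ge\bar T/3$. $\square$

## 6 Controlled Examples

### 6.1 Tail Energy and Tail Dimension

**Corollary 2 (Nearly Low-Rank Noise).** *Let $\kappa\ge\kappa_0$. Suppose $\lambda$ has $r\ge2$ entries in $[1,\kappa^2]$, followed by $k$ entries equal to $\tau^2\le1$. The minimax excess error of halfspace learners over $\mathcal P_\kappa(\lambda)$ has order*
$$\min\Big\{1,\ \Big(\frac rn\Big)^{2/3}+\tau^2\Big(\frac kn\Big)^{2/3}+\frac{\tau^2k}n\Big\}.$$

*Proof.* Both $\max_jj^{2/3}\lambda_j$ and $\sum_jj^{-1/3}\lambda_j$ have order $r^{2/3}+\tau^2k^{2/3}$. Apply Theorem 3, using $r/n\le(r/n)^{2/3}$ when $r\le n$. $\square$

A tail of energy $E=\tau^2k$ thus costs $(E/n)\max\{1,(n/k)^{1/3}\}$. The cost $E/n$ suggested by the Gaussian analysis of [19] remains correct for unknown noise when $k$ is at least of order $n$. A shorter tail of the same energy costs more.

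The two bounds in (1) also have the same order for every power law $\lambda_j\asymp j^{-a}$, $j\le d$, with fixed $a\ne2/3$.

### 6.2 Removing the Attack

Robustness can increase sample complexity [17]. For excess error in the present model, it has the opposite effect. On the laws in $\mathcal P_{\kappa_0}$ with $T\le4$, Corollary 1 gives excess robust error $O(n^{-2/3})$ in every dimension.

**Proposition 2 (Ordinary Error Is Harder).** *On the same laws, with $\kappa_0$ sufficiently large, the minimax excess ordinary error of halfspace learners is at least $c_0n^{-1/2}$ when $d=2$, and at least $c_0$ when $d=4n+1$.*

*Proof.* In the plane, let $Z=(2+t,x)$, where $(t,x)$ has density $f_\pm\propto e^{-\delta(t\pm x)^2}$ on $[-3,3]\times[-1,1]$. For small $\delta$, these laws are close to uniform and belong to the class. Let $f_0\propto e^{-\delta(t^2+x^2)}$ on the same rectangle. Then $f_\pm=f_0(1\mp2\delta tx+O(\delta^2))$ uniformly.

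Under $f_0$, the sign of the first coordinate is a Bayes classifier; call its error $r_0$. The errors of any classifier under $f_+$ and $f_-$ therefore sum to at least $2r_0-O(\delta^2)$.

For $|\beta|\le1$, consider the error set $\{2+t+\beta x\le0\}$. Under the uniform law, the integrals of $1$ and $x^2$ over this set do not depend on $\beta$. The integral of $t^2$ is a constant minus $\beta^2/9$, and that of $tx$ is $\beta/9$. Its probability under $f_\pm$ is consequently
$$r_0+\delta(\beta^2\mp2\beta)/9+O(\delta^2).$$
Taking $\beta=\pm1$ shows that the two excess errors of any halfspace, both nonnegative, sum to at least $\delta/5$ for small $\delta$. The divergence between $f_+$ and $f_-$ is $O(\delta^2)$. Le Cam's two-point bound [18] with $\delta=c_0/\sqrt n$ proves the first claim.

For the second, let $k=4n$, $\tau^2=1/k$ and $v\in\{\pm k^{-1/2}\}^k$. Take $Z$ Gaussian with mean $(2,\tau v)$ and covariance $\operatorname{diag}(1,\tau^2I_k)$. Then $T=2$, $\mu^\top\Sigma^{-1}\mu=5$ and $\Phi(-\sqrt5)\le R^*\le\Phi(-1)$, so these laws belong to the class.

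After whitening, a unit vector $w$ has ordinary error $\Phi(-\langle w,(2,v)\rangle)$. Its excess is at least $c_0\|w-(2,v)/\sqrt5\|^2$. Neighboring laws have divergence $2/k=1/(2n)$, so (16) gives a constant lower bound. $\square$

## 7 Discussion

The effect identified in [19] does not depend on Gaussianity or on an independent tail. Convexity of quantiles and the Euclidean attack give robust error a quadratic geometry in every direction, and this is enough for efficient learning at a dimension-free rate. The price of an unknown noise shape is the exponent $2/3$, because the optimal direction is determined by a single section of the density.

Our bounds are sharp at fixed $\kappa$. We do not determine the best dependence on $\kappa$, so vanishing attacks and separable data are not covered. A logarithmic gap remains for spectra near $\lambda_j\asymp j^{-2/3}$. The lower bound for each spectrum concerns halfspace learners, while the bound under a trace constraint covers all learners. The comparator throughout is the best halfspace through the origin, which need not be the robust Bayes classifier for non-Gaussian noise. Asymmetric noise and non-Euclidean attacks are outside the present analysis.
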